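# How Many Agents Must Trade at Once? Group Exchange Mechanisms for House Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random allocation of $n$ objects to $n$ agents with strict preferences. The pairwise exchange mechanisms of Shende and Purohit start from equal division and let all pairs of agents trade probability shares in parallel, each pair using only its own two reports. We ask what becomes possible when groups of $k$ agents trade in this way, with only the sum of the trades required to be feasible. We measure efficiency by the probability with which every agent is guaranteed her top choice when all top choices are distinct.

We determine the best guarantee up to constant factors for all $k$ and $n$. It is $\Theta(\min\{1,k^2/n\})$ in general, and $\Theta(\min\{1,k^{3/2}/n\})$ if either strategy-proofness or envy-freeness is imposed. A guarantee of one therefore needs groups of size $\Theta(\sqrt n)$ without these axioms and $\Theta(n^{2/3})$ with either of them. Ex-post efficiency needs $k=n$. We also show that the two axioms, which are equivalent for $k=2$, separate at the worst-case rate $\Theta(\min\{1,k^2/n\})$ for $k\ge3$.

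## 1 Introduction

In the house allocation problem, indivisible objects are assigned to agents without payments, and lotteries are used to treat the agents fairly. A designer would like the mechanism to be efficient, strategy-proof and envy-free. Random Serial Dictatorship (RSD) is ex-post efficient and strategy-proof, and Probabilistic Serial (PS) is ex-post efficient and envy-free. No mechanism has all three properties (Bogomolnaia and Moulin, 2001; Nesterov, 2017). Shende and Purohit (2020) show that the conflict persists under *contention-free efficiency*, which only asks that every agent receive her top choice when the top choices are distinct.

Shende and Purohit also introduce *pairwise exchange mechanisms*. Every agent starts with a $1/n$ share of every object. Each pair of agents then makes a trade that depends only on the two reports, and the trades are added up. Within this class, strategy-proofness and envy-freeness are equivalent. However, no agent ever receives more than $2/n$ of any object.

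The definition extends to groups of $k$ agents. As $k$ grows from $2$ to $n$, the class grows from the pairwise exchange mechanisms to all anonymous mechanisms. The group size thus measures how many reports a mechanism has to consider jointly. This leads to the question of the present paper: how large must the groups be for exchange to deliver efficiency, and how much larger must they be if it is also to be fair or truthful?

A simple count suggests that almost everyone must trade together. If each agent divides her endowment equally among her groups, and each group trades only what its members bring, then no probability exceeds $k/n$. For $k=2$, feasibility forces this restriction. For $k\ge3$ it does not, because one group's excess can be offset by other groups. The true bounds are much larger than $k/n$.

### 1.1 Our Contributions

The *guarantee* of a mechanism is the smallest probability with which an agent receives her top choice at a profile with distinct top choices. Our results give the first three rows of the following table.

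| Requirement | Best guarantee with groups of size $k$ | Least $k$ for contention-free efficiency |
|---|---|---|
| None | $\Theta(\min\{1,k^2/n\})$ | $\Theta(n^{1/2})$ |
| Envy-free | $\Theta(\min\{1,k^{3/2}/n\})$ | $\Theta(n^{2/3})$ |
| Strategy-proof | $\Theta(\min\{1,k^{3/2}/n\})$ | $\Theta(n^{2/3})$ |
| Both | $2/n$ (Basteck and Ehlers, 2023) | impossible (Shende and Purohit, 2020) |

Our main results are the two middle rows. Section 3 shows that either axiom limits the guarantee to $O(k^{3/2}/n)$. The reason is that either axiom forces an agent's probability of her top choice to react to congestion at any other object. Section 4 constructs mechanisms that match this bound. Their guarantee concerns contention-free profiles only, but feasibility and the relevant axiom hold exactly at every profile.

Section 5 treats mechanisms without either axiom. For example, groups of three achieve $(9+o(1))/n$, against $2/n$ for pairs. We also show there that ex-post efficiency requires $k=n$. Finally, we show that the largest envy and the largest gain from misreporting differ by $O(k^2/n)$, and that this order is tight for $3\le k\le\sqrt n$. We have not optimized the absolute constants.

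### 1.2 Other Related Work

The guarantee is the parameter of the $q$-unanimity axiom of Basteck and Ehlers (2023). They prove that strategy-proofness, envy-freeness and ex-post weak non-wastefulness together force $q\le2/n$. The last property is automatic in our model. Their mechanism attaining $2/n$ is a pairwise exchange mechanism, so larger groups do not improve the guarantee when both axioms are imposed.

Caps on the length of trading cycles are studied in deterministic reallocation (Roth et al., 2005; Ekici and Yenmez, 2026). There the cycles are disjoint and may be selected using the whole profile. Here all groups trade, and the cap is on the reports that each trade may use. Envy-freeness and incentives are also linked in large markets (Jackson and Kremer, 2007; Azevedo and Budish, 2019). Our bound on their difference covers all profiles with one copy of each object, and comes from the group size.

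Our tools come from the polynomial method in query complexity (Nisan and Szegedy, 1994; Beals et al., 2001), although our mechanisms are classical. The exponent $1/2$ is that of Grover search (Grover, 1996). The exponent $2/3$ is that of element distinctness (Aaronson and Shi, 2004; Ambainis, 2005; Kutin, 2005), and Lemma 3 is a polynomial version of the quantum walks of Ambainis (2007) and Szegedy (2004).

Combined with our Lemma 1, the known lower bound for element distinctness would cover guarantees that exceed $2/3$ by a constant. Smaller guarantees require a bound for detecting one heavily repeated value. The closest such bound that we know, due to Zhandry (2012a), corresponds to $k^2/n$ rather than $k^{3/2}/n$. We obtain the tight order from Pitman's two-parameter random partitions (Pitman, 2006, Section 3.2). The interpolation step adapts the choice of nodes in Zhandry (2012b).

## 2 Preliminaries

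### 2.1 Model and Notation

Let $N=\{1,\dots,n\}$ be the set of agents and $O$ the set of objects, with $|O|=n\ge3$. Let $\mathcal R$ be the set of strict preferences over $O$. A *mechanism* $\varphi$ maps each profile $(\succ_i)_{i\in N}\in\mathcal R^n$ to a doubly stochastic matrix $P$. Row $P_i$ is the lottery of agent $i$, and $P_i(U)=\sum_{a\in U}P_{i,a}$. We write $\mathbf u$ for the uniform lottery and $e_a$ for the lottery that gives $a$ with certainty. *Equal division* gives $\mathbf u$ to everyone.

At a given profile, $t_i$ is the top choice of agent $i$, and $m_a$ is the number of agents with top choice $a$. The list of all top choices is $t$. The lists $t_{-i}$ and $t_{-ij}$ omit the indicated agents. For any list $x$, let $M(x)$ be the largest multiplicity of an entry, and let $C(x)$ be the number of unordered pairs of positions with equal entries.

A real function of a list has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ positions. The degree of a product is at most the sum of the degrees. For example, $m_a$ has degree at most one and $C$ has degree at most two.

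### 2.2 Properties of Mechanisms

An *upper set* of a preference consists of its best $j$ objects, for some $1\le j\le n$. A mechanism is *envy-free* if $P_i(U)\ge P_j(U)$ at every profile, for all $i,j$ and every upper set $U$ of $\succ_i$. It is *strategy-proof* if no misreport by an agent $i$ ever increases $P_i(U)$ for an upper set $U$ of her true preference.

A mechanism is *anonymous* if it commutes with renaming the agents, and *neutral* if it commutes with renaming the objects. Under anonymity, equal reports receive equal lotteries. A mechanism is *ex-post efficient* if $P$ is always a mixture of Pareto-optimal deterministic assignments.

**Definition 1 (Guarantee).** A profile is *contention-free* if $C(t)=0$. The *guarantee* $q(\varphi)$ is the minimum of $P_{i,t_i}$ over all agents and all contention-free profiles. The mechanism is *contention-free efficient* if $q(\varphi)=1$.

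### 2.3 Transfer Function Representation

**Definition 2 ($k$-wise Exchange Mechanism).** Let $2\le k\le n$. A mechanism is a *$k$-wise exchange mechanism* if there is a function $f:\mathcal R\times\mathcal R^{k-1}\times O\to\mathbb R$, symmetric in its middle $k-1$ arguments, such that at every profile
$$
P_{i,a}=\frac1n+\sum_{J\subseteq N\setminus\{i\},\ |J|=k-1}f(\succ_i,\succ_J,a).
$$

The following proposition gives a test for membership and shows that each group does trade among its own members. We defer its proof to Appendix A.

**Proposition 1.**

1. *A mechanism is a $k$-wise exchange mechanism if and only if it is anonymous and, for each fixed $\succ_i$, every $P_{i,a}$ has degree at most $k-1$ in the other reports.*
2. *The transfer function of a $k$-wise exchange mechanism satisfies $\sum_{a}f(\succ_i,\succ_J,a)=0$, and $\sum_{i\in K}f(\succ_i,\succ_{K\setminus\{i\}},a)=0$ for every group $K$ of size $k$.*

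In particular, the classes increase with $k$, and every anonymous mechanism is an $n$-wise exchange mechanism. For $k=2$, a profile where all other agents agree shows that $f\ge-1/(n(n-1))$. Part 2 then gives $|f|\le1/(n(n-1))$, so we recover the class of Shende and Purohit. The analogous bound $f\ge-1/\big(n\binom{n-1}{k-1}\big)$ would, by part 2, give the limit $k/n$ mentioned in the introduction. We do not impose it.

## 3 An Impossibility Result

**Theorem 1.** *If a $k$-wise exchange mechanism $\varphi$ is strategy-proof or envy-free, then*
$$
q(\varphi)\le\frac{384\,k^{3/2}}{n-1}.
$$

The proof has two steps. The first shows that the two axioms impose the same constraint on one family of profiles.

**Lemma 1.** *Let $\varphi$ be a $k$-wise exchange mechanism that is strategy-proof or envy-free, and let $b\in O$. There is a function $p$ on $(O\setminus\{b\})^{n-1}$, of degree at most $k-1$, such that*
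$$
0\le p(x)\le\frac{2}{M(x)+1}\ \text{ for all }x,\qquad p(x)\ge q(\varphi)\ \text{ if }C(x)=0 .
$$

*Proof.* Fix a preference $r_b$ that ranks $b$ first. For each $a\ne b$, fix a preference $r_a$ that ranks $a$ first and $b$ second. Let $p(x)=P_{n,b}$ at the profile where agent $n$ reports $r_b$ and each agent $j<n$ reports $r_{x_j}$. The degree bound follows from Definition 2. If $C(x)=0$, the profile is contention-free, so $p(x)\ge q(\varphi)$.

Let $a$ occur $M=M(x)$ times in $x$. Note that $\{a,b\}$ is an upper set of $r_a$ and has total supply two.

Suppose $\varphi$ is envy-free. Agent $n$ receives at least $p(x)$ of $\{a,b\}$, and hence so does each of the $M$ agents reporting $r_a$. Thus $(M+1)p(x)\le2$.

Suppose $\varphi$ is strategy-proof, and let the true preference of agent $n$ be $r_a$. She can obtain at least $p(x)$ of $\{a,b\}$ by reporting $r_b$, so she obtains at least this much by reporting $r_a$. When she reports $r_a$, anonymity gives the same lottery to $M$ other agents. Again $(M+1)p(x)\le2$. ∎

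The second step shows that a function of low degree that is small whenever some entry is heavily repeated is also small, on average, when the entries are distinct.

**Lemma 2.** *Let $A$ be a finite set with $|A|\ge L$. Let $p:A^L\to\mathbb R$ have degree at most $d$, where $d\ge1$, and suppose $|p(x)|\le1/M(x)$ for all $x$. Then for every integer $\theta\ge\max\{2,d^{3/2}\}$, the average of $p$ over the lists with distinct entries is at most $192\,\theta/L$.*

*Proof.* We average $p$ over a family of random lists indexed by
$$
\alpha\in\mathcal A=[0,1]\cup\{-\theta/\rho:\rho=1,2,\dots\}.
$$
Partition the positions $1,2,\dots$ by the two-parameter Chinese restaurant process. Position $1$ opens a block. When $j$ positions have been placed in $\ell$ blocks, the next position

- joins a given block of size $m$ with probability $(m-\alpha)/(\theta+j)$, and
- opens a new block with probability $(\theta+\ell\alpha)/(\theta+j)$.

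These numbers sum to one. They are nonnegative, since for $\alpha=-\theta/\rho$ there are never more than $\rho$ blocks. After $L$ positions, label the blocks with distinct elements of $A$, uniformly at random. This gives a random list $x\in A^L$.

Multiplying the transition probabilities, a given partition of the first $j$ positions into blocks of sizes $n_1,\dots,n_\ell$ has probability
$$
\frac{\prod_{i=1}^{\ell-1}(\theta+i\alpha)\ \prod_{c=1}^{\ell}\prod_{m=1}^{n_c-1}(m-\alpha)}{\prod_{i=1}^{j-1}(\theta+i)} .
$$
This depends only on the block sizes. Taking $j=L$ shows that the partition is exchangeable, so the same formula gives the law of the partition induced on any $j$ positions. The formula is a polynomial in $\alpha$ of degree at most $j-1$. Given the induced partition, the law of the labels on those positions does not depend on $\alpha$.

Consequently there is a polynomial $F$ of degree at most $d$ with $F(\alpha)=\mathbb E_\alpha[p(x)]$ for all $\alpha\in\mathcal A$. At $\alpha=1$ all blocks are singletons, so $F(1)$ is the average that we want to bound. Put $\beta=1-1/\theta$. The lemma follows from the next two claims, with $B=12\theta/L$.

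**Claim 1.** *If $\alpha\in\mathcal A$ and $\alpha\le\beta$, then $\mathbb E_\alpha[1/M(x)]\le12\theta/L$.*

Run the process indefinitely, and let $\tau$ be the second position that joins an existing block. Once $j\ge\theta$ positions have been placed, the next one joins an existing block with conditional probability
$$
\frac{j-\ell\alpha}{\theta+j}\ \ge\ \frac{j/\theta}{2j}=\frac1{2\theta}.
$$
Hence $\mathbb E[\tau]\le\theta+4\theta=5\theta$.

Mark the one or two blocks that have been joined by time $\tau$. For $j\ge\tau$, let $W_j$ be the sum of $(\text{size}-\alpha)$ over the marked blocks at time $j$. Then $W_\tau$ equals $3-\alpha$ or $4-2\alpha$, so $W_\tau\ge2$. At the next step, $W_j$ increases by one with probability $W_j/(\theta+j)$ and otherwise stays the same. Therefore
$$
\mathbb E\left[\frac{\theta+j}{W_{j+1}-1}\ \Big|\ \text{history to time }j\right]=1+\frac{\theta+j-W_j}{W_j-1}=\frac{\theta+j-1}{W_j-1}.
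$$
So $(\theta+j-1)/(W_j-1)$ is a martingale from time $\tau$ on.

Suppose $\tau\le L$. At most two blocks are marked, so $W_L-W_\tau\le2M(x)-1$. Since $W_\tau-1\ge1$,
$$
\frac{W_\tau-1}{W_L-1}\ge\frac1{1+W_L-W_\tau}\ge\frac1{2M(x)}.
$$
The martingale property now gives
$$
\mathbb E\left[\frac1{M(x)}\ \Big|\ \text{history to time }\tau\right]\le\frac{2(\theta+\tau-1)}{\theta+L-1}.
$$
This also holds when $\tau>L$, because the right side then exceeds one. Taking expectations proves Claim 1.

**Claim 2.** *If a polynomial $F$ of degree at most $d$ satisfies $|F|\le B$ on $\mathcal A\cap(-\infty,\beta]$, then $|F(1)|\le16B$.*

Let $G(z)=F(\beta-z)$ and $\varepsilon=1/\theta$, so that $F(1)=G(-\varepsilon)$. We know that $|G|\le B$ at zero and on
$$
Z=(0,\beta]\cup\{\beta+\theta/\rho:\rho=1,2,\dots\}.
$$
The set $Y=\{\theta/z:z\in Z\}$ consists of the ray $[\theta/\beta,\infty)$ and the points $\rho/(1+\rho\beta/\theta)$. As a function of $\rho\ge0$, the last expression is increasing and $1$-Lipschitz, starts at zero, and tends to $\theta/\beta$. Hence $Y$ meets $(y,y+1]$ for every $y\ge0$.

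Choose $y_d\in Y\cap(0,1]$. For $j=d-1,\dots,1$, choose $y_j\in Y\cap(y,y+1]$, where $y=(j+1)^2y_{j+1}/j^2$. Then $j^2y_j$ decreases in $j$, and $j^2y_j\le\sum_{i=j}^d i^2\le d^3$. Put $z_j=\theta/y_j\in Z$. Then $z_j/j^2$ increases in $j$, and
$$
\frac{\varepsilon}{z_j}\le\frac{d^3}{\theta^2j^2}\le\frac1{j^2}.
$$

We evaluate $G(-\varepsilon)$ by Lagrange interpolation at $0,z_1,\dots,z_d$. The weight of the node $0$ is
$$
\Lambda=\prod_{j=1}^d\Big(1+\frac\varepsilon{z_j}\Big)\le\prod_{j\ge1}\Big(1+\frac1{j^2}\Big)=\frac{\sinh\pi}{\pi}.
$$
Since $z_j/j^2$ increases, $|1-z_i/z_j|\ge|1-i^2/j^2|$ for all $i\ne j$. The weight of the node $z_i$ therefore has absolute value
$$
\frac\varepsilon{z_i}\prod_{j\ne i}\frac{z_j+\varepsilon}{|z_j-z_i|}
\le\frac\Lambda{i^2}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}
=\frac\Lambda{i^2}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac{2\Lambda}{i^2},
$$
where the products run over $1\le j\le d$. The absolute weights sum to at most $\frac{\sinh\pi}{\pi}\big(1+\frac{\pi^2}3\big)<16$. This proves Claim 2 and the lemma. ∎

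*Proof of Theorem 1.* Take $p$ from Lemma 1. Apply Lemma 2 to $p/2$ with $L=n-1$, $d=k-1$ and $\theta=\lfloor k^{3/2}\rfloor$. This choice is allowed, since $k\ge2$ and $k^{3/2}-(k-1)^{3/2}\ge1$. We obtain $q(\varphi)/2\le192k^{3/2}/(n-1)$. ∎

## 4 Mechanisms That Attain the Bound

We now show that Theorem 1 is tight, up to a constant factor, for each axiom.

**Theorem 2.** *For all $2\le k\le n$ there are two neutral $k$-wise exchange mechanisms, one envy-free and one strategy-proof, each with guarantee at least*
$$
\min\Big\{1,\ \frac{k^{3/2}}{6000\,n}\Big\}.
$$

Both mechanisms let agents trade toward their top choices, and scale the trades down when there is contention. We first construct a scale factor of low degree.

### 4.1 Measuring Contention

Let $T_s$ be the Chebyshev polynomial of degree $s$, and let $h_s(y)=(1-T_s(1-2y))/(2s^2y)$. This is the Fejér polynomial. It has degree $s-1$ and satisfies $h_s(\sin^2\vartheta)=\sin^2(s\vartheta)/(s^2\sin^2\vartheta)$. Hence
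$$
h_s(0)=1,\qquad 0\le h_s(y)\le\min\{1,1/(s^2y)\}\quad\text{for }0<y\le1. \tag{1}
$$
We also use $\chi_s(m)=h_s((m-1)/n)$. By (1),
$$
\chi_s(1)=1,\qquad 0\le\chi_s(m)\le\min\{1,2n/(s^2m)\}\quad\text{for }2\le m\le n. \tag{2}
$$

**Lemma 3.** *For all integers $L\ge1$ and $s\ge2$ there is a function $\gamma_s:O^L\to[0,1]$ of degree at most $6s-3$, invariant under permuting positions and renaming objects, such that*
$$
\gamma_s(x)=1\ \text{ if }C(x)=0,\qquad \gamma_s(x)\le\frac{500L^2}{s^3C(x)}\ \text{ otherwise}.
$$

*Proof.* A *panel* is an element $\omega$ of $\Omega=\{1,\dots,L\}^s$. Two coordinates $l,l'$ of a panel *clash* if $\omega_l\ne\omega_{l'}$ and $x_{\omega_l}=x_{\omega_{l'}}$. A panel without clashes is *clean*. Let $\eta$ be the fraction of panels that are not clean.

Work in $L^2(\Omega)$ with the uniform probability measure. Let $E_l$ be the operator that averages over coordinate $l$, and let $S=\frac1s\sum_lE_l$. Thus $S$ is the transition operator of the walk that resamples one random coordinate. Let $\Pi$ be multiplication by the indicator of the clean panels, and let $Q=\Pi S\Pi$. Define
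$$
\gamma_0(x)=\langle\mathbf 1,h_s(I-Q)\mathbf 1\rangle,\qquad\gamma_s=\gamma_0^3 .
$$
The invariance properties are immediate.

*Degree.* For $j\ge1$, $\langle\mathbf 1,Q^j\mathbf 1\rangle$ is the probability that a $j$-step walk from a uniform panel visits only clean panels. The law of the walk does not depend on $x$, and each trajectory involves at most $s+j$ positions of $x$. Since $h_s$ has degree $s-1$, the function $\gamma_0$ has degree at most $2s-1$.

*Values.* If $C(x)=0$, then $Q\mathbf 1=\mathbf 1$ and $\gamma_0(x)=h_s(0)=1$. Suppose $C=C(x)>0$. The $E_l$ are commuting orthogonal projections. So the eigenvalues of $S$ lie in $\{0,1/s,\dots,1\}$, and only constant functions have eigenvalue one. For every $g$, the Cauchy–Schwarz inequality gives $(\mathbb E\,\Pi g)^2\le(1-\eta)\|g\|^2$, and hence
$$
0\le\langle g,Qg\rangle\le\Big(1-\frac1s\Big)\|\Pi g\|^2+\frac1s(\mathbb E\,\Pi g)^2\le\Big(1-\frac\eta s\Big)\|g\|^2 .
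$$
The spectrum of $I-Q$ thus lies in $[\eta/s,1]$. By (1), $0\le\gamma_0\le\min\{1,1/(s\eta)\}$.

It remains to bound $\eta$ from below. Let $V$ be the number of clashing pairs in a uniform panel, with mean $\mu=s(s-1)C/L^2$. Disjoint pairs of coordinates clash independently. Let $n_a$ be the multiplicity of $a$ in $x$, so that $\sum_an_a(n_a-1)=2C$. Two pairs sharing exactly one coordinate both clash with probability
$$
\sum_a\frac{n_a(n_a-1)^2}{L^3}\le\sum_a\frac{(n_a(n_a-1))^{3/2}}{L^3}\le\frac{(2C)^{3/2}}{L^3}.
$$
There are $s(s-1)(s-2)\le(s(s-1))^{3/2}$ ordered choices of two such pairs. Therefore
$$
\mathbb E[V^2]\le\mu+(2\mu)^{3/2}+\mu^2\le5\max\{\mu,\mu^2\}.
$$
Put $\nu=s^2C/L^2$, so that $\nu\le2\mu$ and $\nu\le s^2/2$. Then $\eta\ge\mu^2/\mathbb E[V^2]\ge\min\{1,\nu\}/10$.

If $\nu\le1$, then $\gamma_s\le\gamma_0\le10/(s\nu)$. If $\nu>1$, then $\gamma_s\le1000/s^3\le500/(s\nu)$. Both cases give the stated bound. ∎

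If $M(x)\ge2$, then $C(x)\ge M(x)^2/4$. For $L\le n$, this gives $\gamma_s(x)\le\sqrt{\gamma_s(x)}\le45n/(s^{3/2}M(x))$. Hence, for every nonempty list $x$ of length at most $n$,
$$
\lambda_s\gamma_s(x)\le\frac1{M(x)},\qquad\text{where }\lambda_s=\min\Big\{1,\frac{s^{3/2}}{45n}\Big\}. \tag{3}
$$

### 4.2 An Envy-free Mechanism

Define
$$
P_i=\mathbf u+\lambda_s\gamma_s(t)\Big(e_{t_i}-\frac1n\sum_{j\in N}e_{t_j}\Big). \tag{4}
$$
Rows and columns sum to one. The entries are nonnegative, because $\lambda_s\gamma_s(t)m_a\le1$ by (3). The mechanism is envy-free, because $P_i-P_j$ is a nonnegative multiple of $e_{t_i}-e_{t_j}$. It is anonymous and neutral, and its entries have degree at most $6s-2$. Its guarantee is $\frac1n+\lambda_s\frac{n-1}n\ge\lambda_s$.

### 4.3 Strategy-proof Mechanisms

In (4), an agent's report affects the scale of her own trade. To remove this influence, we let the other $n-2$ agents set the terms on which each pair trades. Taking the terms from outsiders is a standard device in mechanism design; see, for example, Moulin (2009).

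**Lemma 4.** *Suppose that for every pair $i\ne j$, the reports of the other $n-2$ agents determine a map $g_{ij}=g_{ji}:\mathcal R\to\mathbb R_+^O$. Suppose that at every profile:*

1. *$g_{ij}(r)(U)\ge g_{ij}(r')(U)$ for all $r,r'\in\mathcal R$ and every upper set $U$ of $r$;*
2. *$\sum_{j\ne i}g_{ij}(\succ_j)_a\le1$ for every agent $i$ and object $a$.*

*Then the following formula defines a strategy-proof mechanism:*
$$
P_i=\mathbf u+\frac1n\sum_{j\ne i}\big(g_{ij}(\succ_i)-g_{ij}(\succ_j)\big).
$$

*Proof.* Condition 1 with $U=O$ shows that the rows sum to one. The columns sum to one because $g_{ij}=g_{ji}$. Condition 2 gives nonnegativity. Agent $i$'s report affects neither the maps $g_{ij}$ nor the vectors $g_{ij}(\succ_j)$, so condition 1 gives strategy-proofness. ∎

**Small guarantees.** For a preference $r$ with top choice $a$, let
$$
g_{ij}(r)=\tfrac12\lambda_s\gamma_s(t_{-ij})\,e_a. \tag{5}
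$$
Condition 1 is clear. Suppose $m\ge1$ agents other than $i$ have top choice $a$. For each such agent $j$, we have $M(t_{-ij})\ge\max\{1,m-1\}\ge m/2$. By (3), each contributes at most $1/m$ to the sum in condition 2. The resulting mechanism is anonymous and neutral, has degree at most $6s-2$, and has guarantee at least $\lambda_s/2$.

**A guarantee of one.** To remove the factor $1/2$, we also use second choices. Let $s=\lceil10n^{2/3}\rceil$ and $\sigma=\lceil\sqrt{2n}\rceil$. On lists of length $n-2$, define
$$
\Gamma(x)=(1-C(x))^2\gamma_s(x)^3 .
$$
Lemma 3 gives $\gamma_s\le1/(2C)$ when $C\ge1$. Therefore
$$
\Gamma=1\text{ if }C=0,\qquad\Gamma=0\text{ if }C=1,\qquad0\le\Gamma\le\frac1{8C}\text{ if }C\ge1. \tag{6}
$$
Fix a pair $i,j$. If $a$ occurs $m$ times in $t_{-ij}$, set $c_a=1-\frac12m\chi_\sigma(m)$. By (2), $c_a\in[\frac12,1]$. Moreover, $c_a=1$ when $m=0$, and $c_a=\frac12$ when $m=1$. For a preference $r$ that ranks $a$ first and $b$ second, let
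$$
g_{ij}(r)=\Gamma(t_{-ij})\big(c_ae_a+(1-c_a)e_b\big). \tag{7}
$$

We check condition 1. All reports give the same total mass. If $|U|\ge2$, the truthful report puts all of it in $U$. If $U=\{a\}$, the truthful report puts the fraction $c_a\ge\frac12$ in $U$. Any other report puts either the same fraction or at most $\frac12$ there.

We next check condition 2. Fix $i$, and let $C_i=C(t_{-i})$. Let $D$ be the set of agents in $N\setminus\{i\}$ whose top choice is repeated in $t_{-i}$. An agent $j\notin D$ contributes only to the object $t_j$. There are three cases.

*Case 1: $C_i=0$.* Each object receives at most one contribution, of size one.

*Case 2: $C_i=1$.* For $j\notin D$ we have $C(t_{-ij})=1$, so $j$ contributes nothing by (6). Each of the two agents in $D$ contributes $\frac12$ to her first choice and $\frac12$ to her second. No object receives more than one in total.

*Case 3: $C_i\ge2$.* We have $C(t_{-ij})\ge C_i/3$ for every $j\ne i$. Indeed, deleting an entry of multiplicity at most two removes at most one equal pair. Deleting an entry of multiplicity $m\ge3$ keeps the fraction $(m-2)/m\ge1/3$ of the pairs with that value. At most $|D|+1\le2C_i+1$ agents contribute to any one object. By (6), their total is at most
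$$
(2C_i+1)\cdot\frac3{8C_i}\le\frac{15}{16}.
$$

So (7) defines a strategy-proof mechanism, which is anonymous and neutral. At a contention-free profile, $g_{ij}(\succ_i)=e_{t_i}$ and $g_{ij}(\succ_j)=e_{t_j}$. Thus
$$
P_i=\mathbf u+\frac1n\sum_{j\ne i}(e_{t_i}-e_{t_j})=e_{t_i},
$$
and the guarantee is one. The function $\Gamma$ has degree at most $18s-5$, and $c_a$ has degree at most $\sigma$. For fixed $\succ_i$, the entries of $P_i$ therefore have degree at most $18s+\sigma-4\le200n^{2/3}-1$.

*Proof of Theorem 2.* For $k<12$, equal division suffices. For $k\ge12$, take $s=\lfloor k/6\rfloor\ge k/12$ in (4) and (5). By Proposition 1, both are $k$-wise exchange mechanisms. We have $\lambda_s\ge\min\{1,k^{3/2}/(2000n)\}$, which settles the envy-free case.

For strategy-proofness, use (7) if $k\ge200n^{2/3}$. Otherwise $k^{3/2}/(6000n)<1/2$, and (5) has guarantee at least $\lambda_s/2\ge k^{3/2}/(6000n)$. ∎

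**Corollary 1.** *The least $k$ for which some strategy-proof $k$-wise exchange mechanism is contention-free efficient is $\Theta(n^{2/3})$. The same holds with envy-freeness in place of strategy-proofness.*

This follows from Theorems 1 and 2. For the finitely many $n$ at which the group size needed in Theorem 2 exceeds $n$, use RSD and PS with $k=n$.

## 5 The Role of the Two Axioms

### 5.1 Efficiency Without Fairness or Incentives

The next theorem shows that the exponent $3/2$ is due to the axioms. Without them, the effect of the group size is quadratic. We defer the proof to Appendix B.

**Theorem 3.** *Let $2\le k\le n$.*

1. *Every $k$-wise exchange mechanism satisfies $P_{i,a}\le2k^2/n$ at every profile.*
2. *Some neutral $k$-wise exchange mechanism has guarantee at least $\min\{1,k^2/(32n)\}$.*
3. *If $n\to\infty$ and $k=o(\sqrt n)$ is odd, the best guarantee is $(1+o(1))k^2/n$.*

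Thus the least group size for contention-free efficiency alone is $\Theta(\sqrt n)$. Ex-post efficiency is far more demanding.

**Proposition 2.** *An ex-post efficient $k$-wise exchange mechanism exists if and only if $k=n$.*

*Proof.* RSD is an example for $k=n$. Conversely, let $r$ rank an object $a$ last and let $r'$ rank it first. Let agent $1$ report $r$, and let each other agent report $r$ or $r'$. If someone reports $r'$, no Pareto-optimal assignment gives $a$ to agent $1$, since the two agents could swap. Hence $P_{1,a}=0$. If everyone reports $r$, anonymity gives $P_{1,a}=1/n$.

Sum $P_{1,a}$ over these $2^{n-1}$ profiles, with signs given by the parity of the number of reports $r'$. The result is $1/n$. The same signed sum vanishes for any function that ignores one of the $n-1$ reports. So $P_{1,a}$ does not have degree at most $n-2$, and $k=n$. ∎

### 5.2 Fairness and Incentives

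Theorems 1 and 2 show that the two axioms have the same cost, up to constant factors. We now ask how far the exact equivalence of Shende and Purohit extends.

Let $\operatorname{envy}(\varphi)$ be the maximum of $P_j(U)-P_i(U)$ over profiles, agents $i,j$ and upper sets $U$ of $\succ_i$. Let $\operatorname{gain}(\varphi)$ be the largest increase in such a $P_i(U)$ that agent $i$ can obtain by changing her report. These quantities vanish exactly for envy-free and strategy-proof mechanisms, respectively.

**Theorem 4.** *Every $k$-wise exchange mechanism $\varphi$ satisfies*
$$
|\operatorname{envy}(\varphi)-\operatorname{gain}(\varphi)|\le\frac{4(k-1)^2}{n-2}.
$$
*For $3\le k\le n$, put $\Delta=\frac1{200}\min\{1,k^2/n\}$. There is an envy-free $k$-wise exchange mechanism with gain at least $\Delta$, and a strategy-proof one with envy at least $\Delta$. These examples need not be neutral.*

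The proof is in Appendix C. Both implications between the axioms thus fail at $k=3$. In the worst case, they hold approximately precisely when $k=o(\sqrt n)$.

## 6 Conclusion

We extended pairwise exchange to groups of size $k$ and determined, up to constant factors, the best guarantee at contention-free profiles. Contention-free efficiency needs groups of order $\sqrt n$, and either strategy-proofness or envy-freeness raises this to order $n^{2/3}$. The two axioms have the same cost in this sense, although they are equivalent only for pairs.

Our constructions make no efficiency promise at profiles with substantial contention, and Proposition 2 concerns exact efficiency only. It remains open how large the groups must be to approximate RSD or PS at every profile. The sharp constants in Theorems 1 and 2 are also open, including whether they agree for the two axioms.

## Appendix A: Proof of Proposition 1

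*Part 1.* Necessity follows from Definition 2. For sufficiency, write $P_{1,a}-1/n=\sum_Jf_J(\succ_1,\succ_J,a)$, where $J$ ranges over the subsets of $N\setminus\{1\}$ of size $k-1$. Average this identity over all permutations of the other agents. By anonymity, the left side is unchanged. The right side becomes $\sum_Jf(\succ_1,\succ_J,a)$, where $f$ is the average of the symmetrized functions $f_J$. Anonymity gives the same formula for every agent.

*Part 2.* Let $g$ be a symmetric function of $\ell$ reports. Suppose that for some $L\ge\ell$, its sum over all $\ell$-subsets of $L$ reports is always zero. Drawing the reports independently from a distribution $\mu$ gives
$$
\sum_{r_1,\dots,r_\ell}g(r_1,\dots,r_\ell)\,\mu(r_1)\cdots\mu(r_\ell)=0 .
$$
By homogeneity this holds for all $\mu\ge0$, so every coefficient of this polynomial in $\mu$ vanishes. Since $g$ is symmetric, $g=0$. Applying this observation to the row sums and the column sums of $P$ gives the two identities. ∎

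## Appendix B: Proof of Theorem 3

We use two standard facts from the polynomial method (see Nisan and Szegedy, 1994).

**Lemma 5.**

1. *Let $p$ have degree at most $d$ in $L$ reports. Replace a uniformly random set of $m$ entries of a fixed list by a fixed report. The expected value of $p$ is a polynomial in $m$ of degree at most $d$.*
2. *Let $w$ be a polynomial of degree at most $d$ with $w(0),\dots,w(L)\in[0,1]$. Then $|w(1)-w(0)|\le2d^2/L$. If $d^2<L$, then also $|w(1)-w(0)|\le d^2/(L-d^2)$.*

*Proof.* The replaced set meets $j$ given positions in a given subset of size $l$ with probability $(m)_l(L-m)_{j-l}/(L)_j$, where $(\cdot)_l$ denotes the falling factorial. This proves part 1.

For part 2, let $c=\max_{[0,L]}|w'|$. On $[0,L]$, the values of $w$ lie in $[-c/2,1+c/2]$. Markov's inequality states that on an interval, the absolute derivative of a polynomial of degree $d$ is at most $d^2$ times the length of its range divided by the length of the interval. Thus $c\le d^2(1+c)/L$, which gives the second bound. The first follows from it when $d^2\le L/2$ and is trivial otherwise. ∎

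*Part 1 of the theorem.* Fix a profile, an agent $i$ and an object $a$. Let $v(m)$ be the expected value of $P_{i,a}$ after $m$ random other reports are replaced by $\succ_i$. By Lemma 5, $w(m)=m\,v(m-1)$ is a polynomial of degree at most $k$, and $w(0)=0$. For $1\le m\le n$ we have $w(m)\in[0,1]$, because at least $m$ agents then report $\succ_i$ and receive equal shares of $a$. Hence $P_{i,a}=w(1)\le2k^2/n$. If $k^2<n$, we also obtain
$$
P_{i,a}\le k^2/(n-k^2). \tag{8}
$$

*Part 2.* For $k=2$, use equal division. For $k\ge3$, let $s=\lfloor(k-1)/2\rfloor\ge k/4$ and $\lambda=\min\{1,s^2/(2n)\}$. Write $\xi_i=\chi_s(m_{t_i})\in[0,1]$, and define
$$
y_i=\xi_ie_{t_i}+(1-\xi_i)\mathbf u,\qquad\bar y=\frac1n\sum_iy_i,\qquad\delta=\frac1n\sum_i(1-\xi_i),
$$
$$
P_i=\mathbf u+\lambda(1-\delta)(y_i-\bar y).
$$
Rows and columns sum to one. By (2),
$$
\lambda\bar y_a=\frac{\lambda(m_a\chi_s(m_a)+\delta)}n\le\frac{1+\delta}n .
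$$
Since $(1-\delta)(1+\delta)\le1$, the entries of $P$ are nonnegative. The functions $y_{i,a}$ and $\delta$ have degree at most $s$, so $P$ has degree at most $2s\le k-1$. The mechanism is anonymous and neutral. At a contention-free profile, $\delta=0$ and $y_i=e_{t_i}$. So the guarantee is at least $\lambda\ge\min\{1,k^2/(32n)\}$.

*Part 3.* The upper bound is (8). For the lower bound, define
$$
y_{i,a}=\frac{k^2}n\cdot\begin{cases}h_k(m_a/n)&\text{if }a=t_i,\\ h_k(1-m_a/n)&\text{otherwise.}\end{cases}
$$
Write $m_a/n=\sin^2\vartheta$. Column $a$ sums to $\sin^2(k\vartheta)+\sin^2(k\pi/2-k\vartheta)$, which equals one because $k$ is odd. The row sums $R_i$ therefore have average one. Each lies within $k^2/n$ of the common value $\sum_a\frac{k^2}nh_k(1-m_a/n)$. Hence $|R_i-1|\le\zeta$, where $\zeta=2k^2/n$. It follows that
$$
P_{i,a}=\frac{y_{i,a}+(1+\zeta-R_i)/n}{1+\zeta}
$$
is doubly stochastic. This mechanism is anonymous, and for fixed $\succ_i$ the entries of $P_i$ have degree at most $k-1$. Its guarantee is at least
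$$
\frac{\sin^2(k\arcsin n^{-1/2})}{1+\zeta}=(1+o(1))\frac{k^2}n. \qquad ∎
$$

## Appendix C: Proof of Theorem 4

*The upper bound.* Let $d=k-1$. Fix preferences $r,r'$ and an upper set $U$ of $r$. Let $X(r'';x)$ be the probability of $U$ for an agent who reports $r''$ when the others report $x$. By anonymity, the order of $x$ is irrelevant. By Lemma 5, replacing a random one of $L$ specified entries of $x$ by a fixed report changes the expectation of $X$ by at most $2d^2/L$.

Let $z$ be a list of $n-2$ reports, and let $z^-$ be $z$ with a random entry deleted. Both $X(r';r,z)$ and $X(r';r',z)$ lie within $2d^2/(n-2)$ of $\mathbb E\,X(r';r,r',z^-)$. Thus
$$
X(r';r,z)\le X(r';r',z)+\frac{4d^2}{n-2}\le X(r;r',z)+\operatorname{gain}(\varphi)+\frac{4d^2}{n-2}.
$$
This gives $\operatorname{envy}(\varphi)\le\operatorname{gain}(\varphi)+4d^2/(n-2)$.

Now let $x$ be a list of $n-1$ reports, and define $x^-$ in the same way. Then
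$$
\begin{aligned}
X(r';x)&\le\mathbb E\,X(r';r,x^-)+\frac{2d^2}{n-1}\\
&\le\mathbb E\,X(r;r',x^-)+\operatorname{envy}(\varphi)+\frac{2d^2}{n-1}\\
&\le X(r;x)+\operatorname{envy}(\varphi)+\frac{4d^2}{n-1}.
\end{aligned}
$$
This gives $\operatorname{gain}(\varphi)\le\operatorname{envy}(\varphi)+4d^2/(n-1)$.

*The examples.* Let $s=\min\{k-2,\lfloor\sqrt n\rfloor\}$, so that $s\ge\frac13\min\{k,\sqrt n\}$. The polynomial
$$
\psi(m)=\frac{s^2m}n\,h_s(m/n)=\sin^2\big(s\arcsin\sqrt{m/n}\big)
$$
has degree $s$, vanishes at zero, and maps $[0,n]$ into $[0,1]$. Since $s/\sqrt n\le s\arcsin n^{-1/2}\le\pi/2$, we have $\psi(1)\ge4s^2/(\pi^2n)\ge9\Delta$.

Let $w_i$ put mass $1/n$ on each of the best $\lfloor n/2\rfloor$ objects of $\succ_i$. Fix a preference $r^*$. Let $m^*$ be the number of agents reporting $r^*$, and let $m^*_{-ij}$ be this number without agents $i$ and $j$. Define
$$
P_i^{E}=\mathbf u+\frac{\psi(m^*)}n\sum_{j\ne i}(w_i-w_j),\qquad
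P_i^{S}=\mathbf u+\frac1n\sum_{j\ne i}\psi(m^*_{-ij})(w_i-w_j).
$$
Both are doubly stochastic and anonymous, and for fixed $\succ_i$ both rows have degree at most $s+1\le k-1$. The first is envy-free, since $P^E_i-P^E_j=\psi(m^*)(w_i-w_j)$. The second is strategy-proof by Lemma 4.

Let $H$ be the set of the best $\lfloor n/2\rfloor$ objects of $r^*$. Let $r\ne r^*$ be another preference with upper set $H$. Let $r'$ be a preference whose best $\lfloor n/2\rfloor$ objects lie outside $H$.

Under $P^E$, suppose one agent has preference $r$ and all others report $r'$. She receives $\mathbf u$ by telling the truth. Reporting $r^*$ raises her probability of $H$ by
$$
\psi(1)\cdot\frac{n-1}n\cdot\frac{\lfloor n/2\rfloor}n\ge\frac{\psi(1)}9\ge\Delta .
$$

Under $P^S$, suppose agent $1$ reports $r^*$, agent $2$ reports $r$, and all others report $r'$. Agent $1$ receives $\mathbf u$, and
$$
P^S_2(H)-P^S_1(H)=\psi(1)\cdot\frac{n-2}n\cdot\frac{\lfloor n/2\rfloor}n\ge\frac{\psi(1)}9\ge\Delta. \qquad ∎
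$$
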